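# Sparsity and Degrees of Freedom in Hierarchical Selection through Composite Absolute Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Lasso, the expected number of selected variables equals the number of degrees of freedom of the fit. The hierarchical Composite Absolute Penalties (CAP) of Zhao, Rocha and Yu (2006) keep restraining a variable after it has been selected, so for them the two numbers may differ. We ask whether they can be of different orders of magnitude.

We answer this question for wavelet regression with $p$ coefficients on a binary tree, Gaussian noise and a fixed sparse signal. For every group norm $L_\gamma$ with $1<\gamma<\infty$, the regularization path has two distinct thresholds $\lambda_c<\lambda_s$, neither of which depends on $p$. Below $\lambda_c$, the model size and the degrees of freedom are both proportional to $p$. Above $\lambda_s$, both are bounded. In between, the estimate selects $p^{\alpha(\lambda)+o(1)}$ variables on average, with $0<\alpha(\lambda)<1$, while its degrees of freedom and its model error stay bounded. This intermediate regime disappears when $\gamma=\infty$.

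We also determine how the degrees of freedom blow up at $\lambda_c$ under pure noise. The transition is of infinite order for every $1<\gamma<\infty$. For $\gamma=2$ we obtain exact asymptotics. The degrees of freedom diverge like $(\lambda-\lambda_c)^{-1/2}$ above the threshold and grow like $\log p$ at the threshold. Below it, they make up a fraction $\exp\{-(C+o(1))(\lambda_c-\lambda)^{-1/2}\}$ of $p$. An explicit function describes the crossover, which takes place in a window of width $(\log p)^{-2}$.

## 1 Introduction

A penalized fit is commonly summarized by two measures of complexity. The number of nonzero coefficients tells us how hard the model is to read. The number of degrees of freedom tells us how much noise the model has absorbed, and it is the quantity that information criteria require. For the Lasso the two agree in expectation (Zou et al., 2007). In wavelet regression, keeping them bounded requires a threshold close to $\sqrt{2\log p}$, the universal threshold of Donoho and Johnstone (1994).

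Zhao et al. (2006) proposed to select wavelet coefficients from coarse to fine by penalizing, for each node of the wavelet tree, the $L_\gamma$-norm of that node and its descendants. In their wavelet experiment this penalty predicted better than the Lasso although it selected more terms. They suggested that the larger models need not use more degrees of freedom, and left the point open. This leads to our question: as the tree grows, can a hierarchical CAP estimate select an unbounded number of variables while spending a bounded number of degrees of freedom?

Later work has supplied several relevant tools. Jenatton et al. (2011) showed that, for an orthonormal design and $\gamma\in\{2,\infty\}$, the estimate can be computed in one pass from the leaves to the root. Vaiter et al. (2017) derived unbiased estimates of the degrees of freedom for a broad class of regularizers. Their formulas are evaluated at a given fit and do not determine its order of magnitude. Yan and Bien (2017) studied how the penalty shrinks deep variables in a chain, and excluded false selections by taking $\lambda$ of order $\sqrt{\log p}$.

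Our analysis rests on a recursion of the kind surveyed by Aldous and Bandyopadhyay (2005). For $\gamma=\infty$ it is a real-valued version of parking on the binary tree. With integer arrivals, parking is known to have a threshold (Goldschmidt and Przykucki, 2019), and an infinite occupied cluster cannot coexist with a finite flux (Aldous et al., 2023). In our terms, this corresponds to a single transition. For a related recursion, Derrida and Retaux (2014) predicted a free energy of the form $\exp\{-(C+o(1))\varepsilon^{-1/2}\}$ at distance $\varepsilon$ from the threshold. Chen et al. (2021) proved the exponent $1/2+o(1)$, and the form with a constant was obtained in exactly solvable variants by Hu et al. (2020) and Alsmeyer et al. (2025).

We show that finite group norms behave differently from parking: they produce two transitions, with a polynomial gap between model size and degrees of freedom in between. We also prove a law of Derrida–Retaux type, with a constant, for the CAP recursion with any $1<\gamma<\infty$. No explicit solution is used. Both results come from the spectrum of the recursion linearized at its threshold.

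Section 2 introduces the estimate and the recursion. Section 3 compares model size with degrees of freedom, and Section 4 examines the neighborhood of $\lambda_c$. Section 5 is a short discussion. The recursion is analyzed in Appendix A, and the results of the main text are proved in Appendix B.

## 2 The Hierarchical CAP Estimate on a Wavelet Tree

In this section we define the quantities to be compared. We then describe the selected model by a scalar recursion and record the threshold of that recursion.

### 2.1 Definition

Consider the first $n$ levels of the infinite binary tree, so that there are $p=2^n-1$ nodes. Let $\mathcal G_v$ consist of $v$ and its descendants in these levels. After an orthonormal wavelet transform, the data are
$$y_v=\beta^*_v+\xi_v,\qquad \xi_v\ \text{i.i.d. } \mathcal N(0,1).$$
The signal $\beta^*$ has finite support and does not depend on $n$. For $1<\gamma\le\infty$ and $\lambda>0$, the penalty and the estimate are
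$$T(\beta)=\sum_v\|\beta_{\mathcal G_v}\|_\gamma,\qquad \hat\beta(\lambda)=\arg\min_\beta\ \tfrac12\|y-\beta\|_2^2+\lambda T(\beta).$$
The model size, the degrees of freedom and the model error are
$$N_n=\#\{v:\hat\beta_v\ne0\},\qquad \mathrm{df}_n=E\langle\xi,\hat\beta\rangle,\qquad \mathrm{ME}_n=E\|\hat\beta-\beta^*\|_2^2 .$$
Since $y\mapsto\hat\beta$ is 1-Lipschitz, Stein's lemma gives $\mathrm{df}_n\le EN_n$.

We will use some standard facts. The residual $y-\hat\beta$ is the projection of $y$ onto $\lambda$ times the dual unit ball of $T$. Thus $\|\hat\beta\|_2$ is the distance from $y$ to a convex set, and its square has gradient $2\hat\beta$. Also,
$$\langle y,\beta\rangle-\lambda T(\beta)\le\langle\hat\beta,\beta\rangle\quad\text{for all }\beta,\text{ with equality at }\beta=\hat\beta. \tag{1}$$
It follows that
$$\|\hat\beta\|_2=\max_{\|\beta\|_2\le1}\{\langle y,\beta\rangle-\lambda T(\beta)\}. \tag{2}$$
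For $\lambda'<\lambda$, apply (1) at both parameters with $\beta=\hat\beta(\lambda)$ and eliminate $T$. This gives
$$\|\hat\beta(\lambda)\|_2^2\le\langle y,\hat\beta(\lambda)\rangle\le\frac{\lambda}{\lambda-\lambda'}\,\|\hat\beta(\lambda')\|_2^2 . \tag{3}$$

### 2.2 A recursion for the selected variables

Let $q\in[1,\infty)$ satisfy $1/q+1/\gamma=1$. Denote the children of $v$ by $v'$ and $v''$. Put $X_v=0$ below the leaves, and define
$$X_v=\big(\|(y_v,X_{v'},X_{v''})\|_q-\lambda\big)_+ . \tag{4}$$
We write $X$ for the value at the root.

**Lemma 1** *We have*
$$X=\max_{\|\beta\|_\gamma\le1}\{\langle y,\beta\rangle-\lambda T(\beta)\}. \tag{5}$$
*If no coordinate of $y$ vanishes, then $\hat\beta_v\neq0$ if and only if $X_u>0$ for $u=v$ and for every ancestor $u$ of $v$.*

For $\gamma\in\{2,\infty\}$ this can be read from the algorithm of Jenatton et al. (2011). The lemma shows that the selected set is found in one pass for every $\gamma$, and that it grows with each $|y_v|$. By (2) and (5), $X=\|\hat\beta\|_2$ when $\gamma=2$.

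### 2.3 The threshold of the recursion

Let $\beta^*=0$, put $\theta=\lambda^{-q}$, and let $U_n=(X/\lambda)^q$ for the tree with $n$ levels. Then $U_0=0$ and
$$U_{n+1}\overset{d}{=}\psi(\theta W+U_n+U_n'),\qquad \psi(s)=(s^{1/q}-1)_+^q . \tag{6}$$
Here $W$ is distributed as $|\xi_v|^q$, $U_n'$ is a copy of $U_n$, and the three variables are independent. The function $\psi$ is convex and nondecreasing, and $\psi(s)\le s$. Hence $U_n$ increases with $n$, and $m_n(\theta)=EU_n$ is convex and increasing in $\theta$. Define
$$\kappa=(2^{1/q}-1)^{-1},\qquad M=(\kappa+1)^q,\qquad \tau(\theta)=\inf\{n:m_n(\theta)>M\}.$$

**Lemma 2** *There is $\theta_c\in(0,\infty)$ such that $\tau(\theta)<\infty$ exactly when $\theta>\theta_c$. The limit $F(\theta)=\lim 2^{-n}m_n(\theta)$ exists, and for $\theta>\theta_c$,*
$$2^{-\tau}\le F\le 2^{1-\tau}(M+\theta EW). \tag{7}$$
*Moreover, $\lambda_c:=\theta_c^{-1/q}\le\sqrt{2\log 8}$.*

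Thresholds of this kind are familiar from parking and from the Derrida–Retaux model, and the proof follows the usual pattern. The lemma serves only to fix the point around which we work.

## 3 Model Size versus Degrees of Freedom

We now state the main result. We then contrast it with the case $\gamma=\infty$.

### 3.1 Three regimes for finite group norms

**Theorem 1** *Let $1<\gamma<\infty$. There are a number $\lambda_s$ with*
$$0<\lambda_c<\lambda_s\le\sqrt{2\log 8}$$
*and a strictly decreasing function $\alpha:[\lambda_c,\lambda_s)\to(0,1)$, both depending only on $\gamma$, such that the following hold as $n\to\infty$.*

1. *If $\lambda<\lambda_c$, then $EN_n$, $\mathrm{df}_n$ and $\mathrm{ME}_n$ are all of order $p$.*
2. *If $\lambda_c<\lambda<\lambda_s$, then $\mathrm{df}_n$ and $\mathrm{ME}_n$ are bounded, whereas $EN_n=p^{\alpha(\lambda)+o(1)}$. Furthermore, $N_n=p^{\alpha(\lambda)+o(1)}$ with positive probability. The statements about $N_n$ also hold at $\lambda=\lambda_c$.*
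3. *If $\lambda>\lambda_s$, then $EN_n$, $\mathrm{df}_n$ and $\mathrm{ME}_n$ are all bounded.*

The reason for the two thresholds can be seen along a single branch. A small perturbation at a node reaches the root multiplied by the values of $\psi'$ along the branch. The recursion loses stability at $\lambda_c$, where these products, summed over a level, stop decaying. By Lemma 1, however, a node is selected as soon as its product is nonzero. When $\gamma<\infty$,
$$\psi'(s)=(1-s^{-1/q})_+^{q-1}<1 .$$
Counting the nonzero products therefore gives a strictly larger growth rate than adding them.

### 3.2 The $L_\infty$-norm

When $\gamma=\infty$, the derivative $\psi'$ takes only the values 0 and 1, and the gap closes. The next statement is the counterpart in our setting of the single transition for parking.

**Proposition 1** *Let $\gamma=\infty$ and $\beta^*=0$. For $\lambda<\lambda_c$, both $\mathrm{df}_n$ and $EN_n$ are of order $p$. For $\lambda>\lambda_c$,*
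$$\mathrm{df}_n\le EN_n\le\frac{2\lambda_c}{\lambda-\lambda_c}.$$

## 4 Degrees of Freedom near the Threshold

Theorem 1 shows that the degrees of freedom pass from bounded to linear at $\lambda_c$. In this section we describe that passage for $\beta^*=0$.

**General group norms:** Just below the threshold, the fraction of the noise that is fitted is smaller than any power of $\lambda_c-\lambda$.

**Theorem 2** *Let $1<\gamma<\infty$. There is $b=b(\gamma)>0$ such that, with $H(\lambda)=\pi/\sqrt{b(\lambda_c-\lambda)}$,*
$$\lim_{n\to\infty}\frac{EX^q}{p}=2^{-(1+o(1))H(\lambda)}\qquad\text{as }\lambda\uparrow\lambda_c .$$
*Moreover, every limit point of $\mathrm{df}_n/p$ or of $\mathrm{ME}_n/p$ lies between*
$$2^{-(\max\{1,2/q\}+o(1))H(\lambda)}\quad\text{and}\quad 2^{-(\min\{1,2/q\}+o(1))H(\lambda)}.$$

**The $L_2$ group norm:** For $\gamma=2$ the two bounds agree, and one more constant determines the rest of the transition. Define
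$$\Lambda(x)=\frac32\left(\frac1{\sin^2\sqrt x}-\frac{\cot\sqrt x}{\sqrt x}\right),\qquad x<\pi^2,$$
with analytic continuation to $x\le0$. In particular $\Lambda(0)=1$.

**Theorem 3** *Let $\gamma=2$, and let $b$ be as in Theorem 2. There is $d>0$ such that, for every $x<\pi^2$,*
$$\frac1n\,\mathrm{df}_n\Big(\lambda_c-\frac{x}{bn^2}\Big)\longrightarrow d\,\Lambda(x)\qquad\text{as }n\to\infty .$$
*In addition,*
$$\lim_{n\to\infty}\mathrm{df}_n(\lambda)\sim\frac{3d}{2\sqrt{b(\lambda-\lambda_c)}}\qquad\text{as }\lambda\downarrow\lambda_c .$$

At $\lambda_c$ itself, the estimate thus selects a positive power of $p$ variables and uses $(d+o(1))\log_2p$ degrees of freedom.

Both theorems come from showing that, near $\theta_c$, the law of $U_n$ is governed by the scalar iteration $s\mapsto s+A(\theta-\theta_c)+Bs^2$. The slow passage of such an iteration through the origin is classical (Pomeau and Manneville, 1980). Our task is to justify the reduction without knowing the fixed point.

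## 5 Discussion

The suggestion of Zhao et al. (2006) holds in a strong asymptotic form. On an interval of regularization parameters, hierarchical CAP selects polynomially many variables at a bounded cost in degrees of freedom and model error. An information criterion that counts nonzero coefficients, as is correct for the Lasso, would overstate the complexity of these fits by a power of $p$.

The results also bear on the choice of group norm. With $\gamma<\infty$, a model of bounded size requires strictly more regularization than a bounded error does. With $\gamma=\infty$, the model size and the degrees of freedom become bounded at the same threshold.

We have not computed $\lambda_c$, $\lambda_s$ or $\alpha$. For $\gamma\ne2$, Theorem 2 determines the logarithm of $\mathrm{df}_n/p$ only up to a constant factor. Correlated designs and hierarchies with loops, such as the one for ANOVA, do not satisfy (4) and are not covered.

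## A Appendix: The Recursion at its Threshold

Throughout this appendix $q>1$. Let $\Phi_\theta$ be the map on laws defined by (6), and let $\mu_n^\theta=\Phi_\theta^n(\delta_0)$. This map is jointly weakly continuous. It is monotone, in $\theta$ and in its argument, for the stochastic order $\preceq$.

We first show that bounded orbits have light tails.

**Lemma 3** *Let $\nu_n=\Phi_\theta^n(\nu_0)$. Suppose that $\nu_0\preceq\nu_1$ and that the means of the $\nu_n$ are bounded. If $a>\log2$ and $\int e^{ax^{1/q}}\nu_0(dx)<\infty$, then $\sup_n\int e^{ax^{1/q}}\nu_n(dx)<\infty$.*

**Proof Lemma 3:** The laws $\nu_n$ increase to a fixed point $\nu_\infty$. For $n\le\infty$, let $V_n^q$ have law $\nu_n$, with $V_n\ge0$. Iterating (6) $j$ times shows that $V_\infty$ dominates the maximum of $2^j$ independent copies of itself, minus $j$. Choose $x_0$ with $P(V_\infty\le x_0)\ge\frac12$. Then $P(V_\infty\le x_0+j)^{2^j}\ge\frac12$, so $P(V_\infty>x_0+j)\le2^{-j}$. Hence $Ee^{cV_\infty}<\infty$ for all $c<\log2$.

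Now let $\log2<c\le a$, and suppose that $Ee^{cV_\infty/\kappa}<\infty$. Put
$$G(x)=E\exp\big\{c\big(\|(x,V_\infty\wedge x,(\theta W)^{1/q})\|_q-x\big)\big\}.$$
By convexity, $\|(x,x')\|_q\le x+x'/\kappa$ for $0\le x'\le x$. The integrand is therefore at most $\exp\{c(V_\infty/\kappa+(\theta W)^{1/q})\}$. Since $q>1$, it tends to 1 as $x\to\infty$. So $G$ is bounded and tends to 1. Singling out the larger of the two children gives
$$Ee^{cV_{n+1}}\le1+2e^{-c}E\big[e^{cV_n}G(V_n)\big]\le c_0Ee^{cV_n}+C,$$
for some $c_0<1$. Thus $Ee^{cV_n}$ is bounded, and $Ee^{cV_\infty}<\infty$. As $\kappa>1$, finitely many repetitions reach $c=a$. □

Let $\mu_c$ be the limit of $\mu_n^{\theta_c}$, and let $m_c$ be its mean. Lemma 3 applies to this orbit for every $a>\log 2$. Jensen's inequality gives $m_c\ge\psi(\theta_cEW+2m_c)$, so $m_c<\kappa^q<M$. The smallest point of the support of $\mu_c$ solves $x=\psi(2x)$, whose roots are $0$ and $\kappa^q$. It is therefore $0$, and (6) then gives $\mu_c(\{0\})>0$.

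**The linearized recursion:** Put $w(x)=\exp(2x^{1/q})$, so that $w(x+x')\le w(x)w(x')$. Let $\mathcal M$ be the Banach space of signed measures on $[0,\infty)$ with norm $\|\mu\|=\int w\,d|\mu|$. Let $\mathcal M_0$ be the subspace of measures of total mass zero.

Let $K_\theta(s)$ be the law of $\psi(\theta W+s)$. It is norm continuous in $s$, because $W$ has a density. It is twice continuously differentiable in $\theta$, because the Gaussian density is a smooth function of its scale in $L^1(e^{2|x|}dx)$. The norms of $K_\theta(s)$ and of these two derivatives are at most $Cw(s)$, locally uniformly in $\theta$. Thus
$$Q_\theta(\mu,\nu)=\iint K_\theta(x+x')\,\mu(dx)\,\nu(dx')$$
is a bounded symmetric bilinear map, and $\Phi_\theta(\mu)=Q_\theta(\mu,\mu)$. We omit the subscript when $\theta=\theta_c$. For a probability measure $\nu\in\mathcal M$, let $L_\nu=2Q(\nu,\cdot)$, acting on $\mathcal M_0$.

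For $\Delta\in\mathcal M_0$, write $t_\Delta(x)=\Delta((x,\infty))$, and let $\mathcal C=\{\Delta:t_\Delta\ge0\}$. This is a closed cone preserved by $L_\nu$. It spans $\mathcal M_0$, since it contains $\mu-\mu([0,\infty))\delta_0$ for every positive $\mu\in\mathcal M$.

We use the following form of the Krein–Rutman theorem (Nussbaum, 1981). Suppose that a bounded operator preserves a closed cone with dense span, and that its spectral radius $r$ exceeds its essential spectral radius. Then $r$ is an eigenvalue with an eigenvector in the cone, and the adjoint has a nonzero eigenfunctional for $r$ that is nonnegative on the cone.

**Lemma 4** *Suppose that $\nu(\{0\})>0$ and that $L_\nu$ has spectral radius $r>1/2$. Then $r$ is an algebraically simple eigenvalue, and the rest of the spectrum lies in a smaller disc. The eigenvector $\Delta_*$ has a positive tail $t_*$. The eigenfunctional is $\ell(\Delta)=\int f\,d\Delta$, where $f$ is convex, strictly increasing and $o(w)$. Moreover,*
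$$\ell(Q(\Delta,\Delta'))>0\qquad\text{for }\Delta,\Delta'\in\mathcal C\setminus\{0\}. \tag{8}$$

**Proof Lemma 4:** Let $Z=\theta_cW+U$ with $U\sim\nu$ independent of $W$, and let $P(x)$ be the law of $\psi(x+Z)$. Then
$$L_\nu\Delta=2\int(P(x)-P(0))\,\Delta(dx).$$
The part of this integral over $[0,R]$ is a compact operator, since $P$ is norm continuous. By dominated convergence, $\|P(x)\|/w(x)\to e^{-2}$ as $x\to\infty$. So the essential spectral radius is at most $2e^{-2}<r$, and the theorem above provides $\Delta_*$ and $\ell$.

Put $f(x)=2r^{-1}\ell(P(x)-P(0))$. Then $\ell(\Delta)=\int f\,d\Delta$. The function $f$ is continuous, nondecreasing and $O(w)$, and
$$rf(x)=2E\big[f(\psi(x+Z))-f(\psi(Z))\big].$$
Dividing by $w(x)$ gives $\limsup f/w\le2e^{-2}r^{-1}\limsup f/w$. Hence $f=o(w)$.

Let $g$ be the density of $Z$, which is positive on $(0,\infty)$. Put
$$\phi(z)=(z^{1/q}+1)^q,\qquad k(x,z)=2g(\phi(z)-x).$$
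Then $k(x,z)>0$ whenever $x<\phi(z)$. Since $\psi(x+Z)>z$ means $Z>\phi(z)-x$, Fubini's theorem gives $t_{L_\nu\Delta}(z)=\int t_\Delta(x)k(x,z)\,dx$. It also shows that $f$ is absolutely continuous. With $h=f'$, we have
$$rt_*(z)=\int t_*(x)k(x,z)\,dx,\qquad rh(x)=\int k(x,z)h(z)\,dz. \tag{9}$$

If $x_0$ is the essential infimum of $\{t_*>0\}$, then (9) gives $t_*>0$ on $(\psi(x_0),\infty)$, which forces $x_0=0$. If $z_0$ is the essential supremum of $\{h>0\}$, then $h>0$ on $(0,\phi(z_0))$, which forces $z_0=\infty$. So both functions are positive. We normalize them by $\ell(\Delta_*)=\int t_*h=1$.

Spectral values of modulus $r$ are isolated eigenvalues. Let $\Delta$ be a complex eigenvector for one of them. Then
$$r|t_\Delta(z)|\le\int|t_\Delta(x)|k(x,z)\,dx .$$
By (9), the two sides have the same integral against $h$, so equality holds almost everywhere. Hence $t_\Delta$ has constant argument on $(0,\phi(z))$ for almost every $z$, and therefore on $(0,\infty)$. It follows that $\ell(\Delta)\ne0$ and that the eigenvalue is $r$. The eigenspace thus meets $\ker\ell$ trivially, which proves algebraic simplicity.

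We now have $r^{-n}L_\nu^n(\delta_x-\delta_0)\to f(x)\Delta_*$. The first moment of the left side is convex in $x$, since $\psi$ is convex and nondecreasing. As $\Delta_*$ has first moment $\int t_*>0$, the function $f$ is convex.

Finally, $\psi$ is strictly convex on $(1,\infty)$, so $\Psi(s)=Ef(\psi(\theta_cW+s))$ is strictly convex. For nonzero $\Delta'\in\mathcal C$, the function
$$x\mapsto\int\Psi(x+x')\,\Delta'(dx')=\int\Psi'(x+x')\,t_{\Delta'}(x')\,dx'$$
is then strictly increasing. Integrating it against $\Delta$ proves (8). □

**Lemma 5** *The operator $L=L_{\mu_c}$ has spectral radius 1. The differences $\Delta_n=\mu_c-\mu_n^{\theta_c}$ belong to $\mathcal C\setminus\{0\}$ and satisfy $\|\Delta_n\|\to0$ and $\|\Delta_n\|^{1/n}\to1$.*

**Proof Lemma 5:** Write $\mu_n=\mu_n^{\theta_c}$. We have $\mu_{n+1}=EK(U_n+U_n')$, where $U_n$ and $U_n'$ increase to limits with law $\mu_c$. Dominated convergence gives $\|\Delta_n\|\to0$. Also $\Delta_n\ne0$, because $U_{n+1}>U_n$ when $|\xi_v|>\lambda_c$ along a whole branch.

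Suppose that the spectral radius $r$ is less than 1. Then $L$ is a strict contraction in an equivalent norm. For $\theta$ slightly above $\theta_c$, the map $\Phi_\theta$ therefore preserves a small ball around $\mu_c$ in $\mu_c+\mathcal M_0$. The orbit of $\mu_c$ is then bounded, and it dominates the orbit of $\delta_0$. This contradicts Lemma 2, so $r\ge1$.

Put $\nu_j=(\mu_c+\mu_j)/2$. Then $L_{\nu_j}\to L$ in norm. Since $r$ is an isolated eigenvalue, the spectral radii $r_j$ tend to $r$. For large $j$, let $\ell_j$ be the eigenfunctional of $L_{\nu_j}$. For $n\ge j$,
$$\Delta_{n+1}=Q(\mu_c+\mu_n,\Delta_n)=L_{\nu_j}\Delta_n+Q(\mu_n-\mu_j,\Delta_n).$$
By (8), $\ell_j(\Delta_{n+1})\ge r_j\ell_j(\Delta_n)>0$. Letting $n\to\infty$ and then $j\to\infty$ gives $\liminf\|\Delta_n\|^{1/n}\ge r$. Since $\Delta_n\to0$, we conclude that $r=1$ and $\|\Delta_n\|^{1/n}\to1$. □

From now on, $\Delta_*$, $t_*$, $\ell$, $f$, $h$, $k$ and $Z$ refer to $\nu=\mu_c$. Define
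$$A=\frac{d}{d\theta}\int f\,d\Phi_\theta(\mu_c)\Big|_{\theta=\theta_c},\qquad B=\ell(Q(\Delta_*,\Delta_*)),\qquad I=\int t_* .$$
All three are positive. For $A$, this is because the function being differentiated is convex and strictly increasing.

**Lemma 6** *Let $\varepsilon=\theta-\theta_c$ and $m_\infty=\lim_n m_n$.*

1. *As $\varepsilon\downarrow0$, we have $\tau\sim\pi/\sqrt{AB\varepsilon}$, and $\|\mu_\tau^\theta\|$ stays bounded.*
2. *As $\varepsilon\uparrow0$, we have $m_c-m_\infty(\theta)\sim I\sqrt{A|\varepsilon|/B}$.*
3. *For fixed $u<\pi^2/(AB)$,*
$$n\big(m_n(\theta_c+u/n^2)-m_c\big)\to-\frac IB\sqrt{ABu}\,\cot\sqrt{ABu}.$$

**Proof Lemma 6:** Write $\mu_n^\theta-\mu_c=s_n\Delta_*+\zeta_n$ with $\ell(\zeta_n)=0$. The sequence $s_n$ is nondecreasing, and
$$m_n=m_c+Is_n+O(\|\zeta_n\|).$$
By Lemmas 4 and 5, there is an equivalent norm $|\cdot|$ on $\ker\ell$ in which $L$ has norm $c_0<1$. For small $\Delta$ and $\varepsilon$,
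$$\Phi_\theta(\mu_c+\Delta)-\mu_c=L\Delta+Q(\Delta,\Delta)+\varepsilon\,\partial_\theta\Phi_{\theta_c}(\mu_c)+O(\varepsilon^2+|\varepsilon|\,\|\Delta\|).$$
Put $\eta_n=|\varepsilon|+s_n^2$. Near $\mu_c$ we obtain
$$s_{n+1}-s_n=A\varepsilon+Bs_n^2+O\big((|\varepsilon|+|\zeta_n|)(|\varepsilon|+|s_n|+|\zeta_n|)\big),$$
$$|\zeta_{n+1}|\le c_0|\zeta_n|+C(\eta_n+|\zeta_n|^2).$$

Let $C_1=2C/(1-c_0)$, and fix a small $\delta>0$. Suppose that $|\varepsilon|\le\delta^2$, $|s_n|\le\delta$ and $|\zeta_n|<C_1\eta_n$. Then
$$s_{n+1}-s_n=A\varepsilon+Bs_n^2+O(\delta\eta_n), \tag{10}$$
with a constant that does not depend on $\delta$. Hence $\eta_{n+1}=(1+O(\delta))\eta_n$, and
$$|\zeta_{n+1}|\le(C_1-C+O(\delta))\eta_n<C_1\eta_{n+1}.$$
So the condition $|\zeta_n|<C_1\eta_n$ propagates while $|s_n|\le\delta$.

We check that this condition is eventually met. Take $\varepsilon=0$. If $|\zeta_n|\ge C_1s_n^2$ for all large $n$, then $|\zeta_{n+1}|\le(\frac{1+c_0}2+o(1))|\zeta_n|$. Both $\zeta_n$ and $s_n$ would decay geometrically, contrary to Lemma 5. So there is $n_0=n_0(\delta)$ with $-\delta<s_{n_0}<0$ and $|\zeta_{n_0}|<C_1\eta_{n_0}$. By continuity the same holds for all small $|\varepsilon|$, with $s_{n_0}$ bounded away from zero. Thus (10) and the bound $\|\zeta_n\|=O(\eta_n)$ hold from time $n_0$ until $s_n$ exceeds $\delta$.

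*Part 1.* Let $n_\varepsilon$ be the first time at which $s_n>\delta$. By (10), the quantity $\int_0^{s_n}(A\varepsilon+Bs^2)^{-1}ds$ increases by $1+O(\delta)$ at each step. Therefore
$$n_\varepsilon\sqrt{AB\varepsilon}=\pi+O(\delta)+o(1).$$
Since $m_c<M$, we have $\tau>n_\varepsilon$ for small $\delta$. Both claims follow if we show that, for fixed $\delta$, the difference $\tau-n_\varepsilon$ stays bounded as $\varepsilon\downarrow0$.

Suppose that it tends to infinity along a sequence. The laws $\mu^\theta_{n_\varepsilon}$ are bounded in $\mathcal M$, so a subsequence converges weakly to some $\nu_0\in\mathcal M$. Put $\nu_j=\Phi_{\theta_c}^j(\nu_0)$. Passing to the limit gives $\mu_c\preceq\nu_0\preceq\nu_1$, and every $\nu_j$ has mean at most $M$. Since $f=o(w)$, it also gives $\ell(\nu_0-\mu_c)\ge\delta$.

By Lemma 3, the $\nu_j$ are bounded in $\mathcal M$. On the other hand, with $D_j=\nu_j-\mu_c$, inequality (8) gives
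$$\ell(D_{j+1})-\ell(D_j)=\ell(Q(D_j,D_j))\ge\ell(Q(D_0,D_0))>0 .$$
So $\ell(D_j)\to\infty$, which is a contradiction.

*Part 2.* Here $\mu_n^\theta\preceq\mu_c$, so $s_n$ increases to a limit $s_\infty\le0$. By (10),
$$|A\varepsilon+Bs_\infty^2|=O(\delta)(|\varepsilon|+s_\infty^2).$$
As $\delta$ is arbitrary, $s_\infty\sim-\sqrt{A|\varepsilon|/B}$. The contribution of $\zeta_n$ to $m_\infty$ is $O(|\varepsilon|)$.

*Part 3.* Let $\varepsilon=u/n^2$ and $\chi_j=\arctan(ns_j)$. Then $\chi_{n_0}\to-\pi/2$, and (10) becomes
$$\chi_{j+1}-\chi_j=n^{-1}\big(Au\cos^2\chi_j+B\sin^2\chi_j+O(\delta)\big).$$
This is a perturbed Euler scheme for $\chi'=Au\cos^2\chi+B\sin^2\chi$ with $\chi(0)=-\pi/2$. The solution satisfies
$$\tan\chi(t)=-B^{-1}\sqrt{ABu}\,\cot\big(t\sqrt{ABu}\big),$$
and it stays below $\pi/2$ on $[0,1]$.

By Gronwall's inequality, $\chi_j=\chi(j/n)+O(\delta)+o(1)$ as long as (10) holds. For small $\delta$ this gives $s_j\le C/n$, so (10) holds up to $j=n$. As $\delta$ is arbitrary, $ns_n\to\tan\chi(1)$. Since $\|\zeta_n\|=O(n^{-2})$, the claim follows. □

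## B Appendix: Proofs

**Proof Lemma 1:** Let $T_v(\beta)=\sum_{u\in\mathcal G_v}\|\beta_{\mathcal G_u}\|_\gamma$. We claim that $X_v$ is the maximum of $\langle y,\beta\rangle-\lambda T_v(\beta)$ over $\beta$ supported on $\mathcal G_v$ with $\|\beta\|_\gamma\le1$. If this holds for the children of $v$, then by homogeneity the expression is at most
$$|y_v||\beta_v|+X_{v'}\|\beta_{\mathcal G_{v'}}\|_\gamma+X_{v''}\|\beta_{\mathcal G_{v''}}\|_\gamma-\lambda\|\beta\|_\gamma .$$
Hölder's inequality bounds this by $X_v$. If $X_v>0$, equality is attained by scaling the maximizers of the children. Otherwise it is attained at $\beta=0$. This proves the claim and (5).

If $X_u=0$, setting $\beta_{\mathcal G_u}$ to zero lowers the objective by at least $\frac12\|\beta_{\mathcal G_u}\|_2^2$. Hence $\hat\beta_{\mathcal G_u}=0$.

For the converse we use the observation behind Theorem 2 of Zhao et al. (2006): moving zero coordinates of a nonzero group by $O(t)$ changes its $L_\gamma$-norm by $o(t)$. Suppose that $X_u>0$ along the path from the root to $v$. If $u$ were the first node of this path with $\hat\beta_{\mathcal G_u}=0$, adding $t$ times the maximizer for $X_u$ would lower the objective by $tX_u+o(t)$. So all groups along the path are nonzero. If $\hat\beta_v=0$, moving this coordinate alone would lower the objective by $t|y_v|+o(t)$. Hence $\hat\beta_v\neq0$. □

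**Proof Lemma 2:** By Jensen's inequality, $m_{n+1}^{1/q}-\kappa\ge2^{1/q}(m_n^{1/q}-\kappa)$. Hence $m_n\ge2^{n-\tau}$ for $n\ge\tau$. Since $\psi(s)\le s$, the sequence $2^{-n}(m_n+\theta EW)$ is nonincreasing. This proves that $F$ exists and satisfies (7).

The set $\{\theta:\tau<\infty\}$ is open and increasing, and it contains all large $\theta$. It remains to exclude $\lambda\ge\sqrt{2\log8}$. For such $\lambda$, let $G_n=Ee^{\lambda X}$ on the tree with $n$ levels. Bounding the $L_q$-norm in (4) by the $L_1$-norm gives
$$G_{n+1}\le1+2e^{-\lambda^2/2}G_n^2\le1+G_n^2/4 .$$
Thus $G_n\le2$ for all $n$, so $m_n$ is bounded and $\tau=\infty$. □

**Proof Theorem 1:** Until the last step we take $\beta^*=0$.

*Step 1: model error and degrees of freedom.* Let $\lambda>\lambda_c$. Let $X$ be the root value at $\lambda_c$, and put $J=\lceil X/(\lambda-\lambda_c)\rceil$. Split any $\beta$ into its part $\beta^{\rm top}$ on the first $J$ levels and the remainder $\beta^{\rm low}$. The groups rooted at any one of these levels cover $\beta^{\rm low}$, so $T(\beta)\ge J\|\beta^{\rm low}\|_\gamma$. By (5),
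$$\langle\xi,\beta\rangle-\lambda T(\beta)\le X\|\beta\|_\gamma-(\lambda-\lambda_c)T(\beta)\le X\|\beta^{\rm top}\|_\gamma\le X2^{J/2}\|\beta\|_2 .$$
By (2) and Lemma 3, $\mathrm{ME}_n\le E[X^22^J]$ is bounded. By (3), so is $\mathrm{df}_n$.

Now let $\lambda<\lambda_c$. Dropping the root group in (2) gives $\mathrm{ME}_{n+1}\le2\mathrm{ME}_n+1$. Hence $\rho=\lim\mathrm{ME}_n/p$ exists, and
$$\rho\le2^{-n}(\mathrm{ME}_n+1)\qquad\text{for all }n. \tag{11}$$
By (1) and (5), $X\le\|\hat\beta\|_q$. Also $|\hat\beta_v|\le|\xi_v|$, since $T$ is monotone in the absolute values. Using Hölder's inequality for $q\le2$, and truncation at any level $t>0$ for $q>2$, we get
$$\lambda^qF\le\rho^{q/2}\quad(q\le2),\qquad \lambda^qF\le t^{q-2}\rho+E[W;W>t^q]\quad(q>2). \tag{12}$$
Thus $\rho>0$. Since $\mathrm{ME}_n\le\mathrm{df}_n\le EN_n\le p$, all three quantities are of order $p$.

*Step 2: the exponent.* Let $a_{j,n}$ be the probability that a given node of the $j$th level is selected in the tree with $n$ levels. Put $a_n=a_{n,n}$. Adding levels only increases the values (4). Cutting a branch after $n$ levels and using independence therefore gives $a_{n+n'}\ge a_na_{n'}$. So we may define
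$$\omega(\lambda)=\lim_n a_n^{1/n}=\sup_n a_n^{1/n},\qquad\alpha(\lambda)=1+\log_2\omega(\lambda).$$
Each $a_n$ is continuous in $\lambda$, so $\alpha$ is lower semicontinuous.

Fix $j$ and $m$. Divide a branch with $ij+m$ nodes into $i$ blocks of $j$ nodes, followed by $m$ further nodes. For each block, consider the event that its last node is selected in the subtree with $j+m$ levels rooted at its first node. If all these events occur, and $|\xi_v|>\lambda$ at the last $m$ nodes, then the leaf is selected.

These events are increasing in the independent variables $|\xi_v|$, so they are positively correlated (Harris, 1960). Hence $a_{ij+m}\ge a_{j,j+m}^{\,i}a_1^m$. Letting $i\to\infty$ gives
$$a_{j,n}\le\omega^j\qquad\text{for all }n\ge j. \tag{13}$$
Consequently,
$$2^{n-1}a_n\le EN_n\le\sum_{j=1}^n2^{j-1}\omega^j .$$
So $EN_n=p^{\alpha+o(1)}$ if $\alpha>0$, and $EN_n$ is bounded if $\alpha<0$.

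*Step 3: monotonicity.* We claim that
$$\omega(c\lambda)\le\omega(\lambda)^c\qquad\text{for }c\ge1. \tag{14}$$
The argument adapts Theorem 2.38 of Grimmett (1999). Let $Y=|\xi_v|$. Its tail is log-concave, so $P(Y/c>t)\le P(Y>t)^c$. For nondecreasing $G\ge0$, Minkowski's inequality then gives
$$\big(E\,G(Y/c)^c\big)^{1/c}\le\int_0^\infty P(G(Y/c)>t)^{1/c}\,dt\le EG(Y).$$
Induction on the number of coordinates yields $P(|\xi|/c\in\mathcal E)\le P(|\xi|\in\mathcal E)^c$ for every increasing set $\mathcal E$. In particular $a_n(c\lambda)\le a_n(\lambda)^c$, which proves (14).

*Step 4: $\alpha(\lambda_c)<1$.* Consider the Markov chain $x_i=\psi(x_{i-1}+Z_i)$, where the $Z_i$ are independent copies of $Z$. It describes the limiting values of (6) as one moves up a branch. Its stationary law is $\mu_c$, and its transition operator on $\mathcal M_0$ is $L/2$. Let $S_j(x)$ be the probability that $x_1,\dots,x_j$ are all positive when $x_0=x$. This probability is nondecreasing in $x$, and at $\lambda_c$,
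$$a_j\le S_j(0),\qquad\lim_{n\to\infty}a_{j,n}=\int S_j\,d\mu_c . \tag{15}$$

By Lemmas 4 and 5, the powers of $L$ are bounded. Hence
$$u_j:=P(x_j=0\mid x_0=0)=\mu_c(\{0\})+O(2^{-j}).$$
We now use Kendall's renewal argument (Meyn and Tweedie, 1993, Chapter 15). The return time to zero has generating function $1-1/\sum_ju_jz^j$. Since $\mu_c(\{0\})>0$, this function extends analytically through $z=1$, where it equals 1. By Pringsheim's theorem its radius of convergence exceeds 1. So $S_j(0)$ decays exponentially, and $\omega(\lambda_c)<1$.

*Step 5: $\alpha(\lambda_c)>0$.* On $(0,\infty)$ the chain has transition density $\frac12k(x,z)\phi'(z)$. Here $\phi'(z)=(1+z^{-1/q})^{q-1}$ is decreasing and greater than 1. By (9) with $r=1$,
$$t_*(x_0)\prod_{i=1}^jk(x_{i-1},x_i)\,h(x_j)$$
is a probability density under which every $x_i$ has density $t_*h$.

Choose $R$ with $\int_R^\infty t_*h\le1/8$. Consider the event that $x_0\le R$, that $x_j\le R$, and that at least half of $x_1,\dots,x_j$ are at most $R$. By Markov's inequality, it has probability at least $1/2$ under this density. On it, $h(x_j)\le h(R)$ and $\prod_{i=1}^j\phi'(x_i)\ge\phi'(R)^{j/2}$. Therefore
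$$\frac12\le h(R)\,\phi'(R)^{-j/2}\,2^j\int_0^Rt_*(x)S_j(x)\,dx\le I\,h(R)\,\phi'(R)^{-j/2}\,2^jS_j(R).$$
By (13) and (15), $S_j(R)\,\mu_c([R,\infty))\le\omega(\lambda_c)^j$, and $\mu_c([R,\infty))>0$. Letting $j\to\infty$ gives
$$2\omega(\lambda_c)\ge\phi'(R)^{1/2}>1 .$$

*Step 6: the second threshold.* Put $\lambda_s=\sup\{\lambda:\alpha(\lambda)>0\}$. Step 5 and lower semicontinuity give $\lambda_s>\lambda_c$. By Step 4 and (14), $\alpha$ is strictly decreasing on $[\lambda_c,\infty)$. It therefore lies in $(0,1)$ on $[\lambda_c,\lambda_s)$ and is negative beyond $\lambda_s$. The values (4) are largest when $q=1$, so Lemma 2 and the bound on $EN_n$ in Proposition 1 give $\lambda_s\le\sqrt{2\log8}$.

*Step 7: growth with positive probability.* Let $\alpha>0$. Markov's inequality and the Borel–Cantelli lemma give $N_n\le p^{\alpha+o(1)}$ almost surely.

For the lower bound, fix $j$. Given a node, run (4) on the subtree with $j$ levels rooted there, and call the children of the selected leaves its offspring. This defines a Galton–Watson process with bounded offspring and mean $2^ja_j$. Started at the root, its $i$th generation has at most $2N_n$ members whenever $n\ge ij$. If $2^ja_j>1$, then on survival the generations grow like $(2^ja_j)^i$.

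Fix one $j_0$ for which this process is supercritical. On survival its generations become arbitrarily large, and the subtrees rooted in a generation are independent of the levels above. So, almost surely on survival, for each large $j$ some individual starts a surviving process with parameter $j$. Since $j^{-1}\log_2(2^ja_j)\to\alpha$, we obtain $N_n\ge p^{\alpha-o(1)}$ on this event.

*Step 8: a nonzero signal.* Let $\beta^*$ be supported on the first $m$ levels. Each $|y_v|$ stochastically dominates $|\xi_v|$, so the lower bounds on $N_n$ persist. By Lemma 1, $N_n$ is at most $2^m$ plus the sum of $2^m$ copies of the pure-noise variable $N_{n-m}$. So the upper bounds persist too.

Adding the signal changes $\|\hat\beta\|_2$ by at most $\|\beta^*\|_2$. Also $\mathrm{df}_n=E\langle y,\hat\beta\rangle-E\langle\beta^*,\hat\beta\rangle$. Together with (3), these facts extend the conclusions of Step 1. □

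**Proof Proposition 1:** For $q=1$, recursion (4) shows that $X$ is the maximum of $\sum_{v\in S}(|\xi_v|-\lambda)$ over rooted subtrees $S$, including the empty one. The selected set attains this maximum. Using the same set at $\lambda_c$ gives $X(\lambda_c)\ge(\lambda-\lambda_c)N_n$. Since $EX(\lambda_c)\le M\lambda_c=2\lambda_c$, the bound for $\lambda>\lambda_c$ follows. For $\lambda<\lambda_c$, the argument leading to (12) applies unchanged. □

**Proof Theorem 2:** Put $b=qAB\lambda_c^{-q-1}$. Then $AB(\theta-\theta_c)\sim b(\lambda_c-\lambda)$, so Lemma 6 gives $\tau\sim H(\lambda)$. The first statement now follows from (7).

The lower bound on $\rho$ follows from (7) and (12), taking $t=\tau$ when $q>2$. For the upper bound, comparing (2) with (5) gives
$$\|\hat\beta\|_2^2\le p^{(1-2/q)_+}X^2 .$$
At $n=\tau$, the moment $EX^2$ is bounded by Lemma 6. Hence (11) gives $\rho\le C2^{-\tau\min\{1,2/q\}}$. Finally, (3) with $\lambda'=\lambda-(\lambda_c-\lambda)^2$ transfers both bounds to $\mathrm{df}_n/p$. □

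**Proof Theorem 3:** For $\gamma=2$, the variable $U_n$ is the squared norm of the estimate with data $\sqrt\theta\,\xi$ and parameter 1. That estimate equals $\sqrt\theta\,\hat\beta(\lambda)$. Differentiating with the gradient formula of Section 2.1 gives
$$\mathrm{df}_n(\lambda)=m_n'(\theta).$$

The functions of $u$ in Part 3 of Lemma 6 are convex and have a differentiable limit. Their derivatives therefore converge locally uniformly:
$$\frac1n\,m_n'\Big(\theta_c+\frac u{n^2}\Big)\to\frac{AI}3\,\Lambda(ABu).$$
For $\lambda=\lambda_c-x/(bn^2)$, we have $n^2(\theta-\theta_c)\to x/(AB)$. This proves the first statement with $d=AI/3$.

Differentiating the recursion and using the convexity of $\psi$ shows that $\partial_\theta U_n$ increases with $n$. So for $\theta<\theta_c$, the derivatives $m_n'(\theta)$ converge to a subgradient of the convex function $m_\infty$. Bound this subgradient by the difference quotients over the adjacent intervals of length $\delta|\varepsilon|$. Applying Part 2 of Lemma 6 and letting $\delta\to0$ gives
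$$\lim_{n\to\infty}\mathrm{df}_n(\lambda)\sim\frac I2\sqrt{\frac A{B|\varepsilon|}}\sim\frac{3d}{2\sqrt{b(\lambda-\lambda_c)}} .$$
□
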